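\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\poly}{poly}

\title{Complexity Thresholds for Fine-Grained Liquid Democracy\\ with Cumulative Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which each voter divides a unit of support among bundles of candidates and lets other voters decide the division inside each bundle. K\"oppe, Kouteck\'y, Sornat and Talmon showed, for three notions of proportionality, that such delegations can be resolved to any precision in polynomial time when the number of voters and the number of candidates are \emph{both} fixed. We determine what happens when only one of them is fixed.

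Ballots that are within $\epsilon$ of a best response can be found in time polynomial in the input length and $\log(1/\epsilon)$ if there are at most three candidates, or at most two voters, or, under exact proportionality, at most three voters. For every larger fixed number of candidates or of voters the problem is PPAD-complete. Our algorithms also find a point close to an exact resolution, with one exception: for two voters with interpolated thresholds, this stronger task is at least as hard as the sum-of-square-roots problem. The algorithms for few voters use recent algorithms for fixed points of nonexpansive maps.
\end{abstract}

\section{Introduction}

We first recall the setting and what is known about it. We then describe our results and the ideas behind them.

\paragraph{Fine-grained liquid democracy (FGLD)}
Liquid democracy~\cite{BZ} lets a voter pass her vote to someone she trusts, who may pass it on again. In its fine-grained form, different parts of one ballot go to different delegates. Brill and Talmon~\cite{BT} introduced this idea for rankings, and Jain et al.~\cite{JST} applied it to Knapsack ballots. The difficulty in both cases is that the parts need not fit together. For binary decisions with expressive delegations, Tyrovolas et al.~\cite{TCE} proved dichotomies for the complexity of finding an optimal resolution.

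\paragraph{FGLD for cumulative ballots}
K\"oppe et al.~\cite{KKST} proposed a continuous model. A voter assigns a budget to a bundle of candidates, and asks that it be divided in the proportions used by her delegate.

\begin{example}
A town considers a park and a library in each of two districts. Ann decides how much of her support goes to parks and how much to libraries, and follows Bob on the choice of district. Bob decides how much goes to each district, and follows Ann on the choice between a park and a library. Neither ballot can be filled in first, so a resolution is a fixed point of a nonlinear map.
\end{example}

K\"oppe et al.\ proved that a fixed point always exists under three notions of proportionality: exact proportionality (EP), exact proportionality with interpolated thresholds (EP-TI), and weighted convex combinations (WCC). Fixed points may be irrational. Thus one asks for a \emph{strong} approximation, which is close to a fixed point, or a \emph{weak} one, which is close to its own best response.

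Their main algorithmic theorem~\cite[Theorem~10]{KKST} gives a strong approximation in polynomial time when the number $n$ of voters and the number $m$ of candidates are both fixed. It uses Renegar's algorithm~\cite{Ren}, whose running time here is exponential in $nm$. The abstract of the later conference version~\cite{KKST24} also announces an algorithm parameterized by a distance from triviality; our comparisons refer to the full text of~\cite{KKST}. We are not aware of an earlier hardness result for this model.

\paragraph{Our results}
We fix only one of $n$ and $m$, and locate the point at which weak approximation changes from polynomial to PPAD-complete. Table~\ref{tab:results} shows the outcome, which is proved in Theorems~\ref{thm:alg} and~\ref{thm:hard}. The table also describes strong approximation, except in one cell. In that cell a polynomial-time algorithm would solve the sum-of-square-roots problem (Proposition~\ref{prop:sqrt}).

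\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Fixed & Unbounded & (EP) & (EP-TI) & (WCC)\\
\midrule
$m\le 3$ & $n$ & polynomial & polynomial & polynomial\\
$m\ge 4$ & $n$ & hard & hard & hard\\
\midrule
$n\le 2$ & $m$ & polynomial & polynomial (weak only) & polynomial\\
$n=3$ & $m$ & polynomial & hard & hard\\
$n\ge 4$ & $m$ & hard & hard & hard\\
\bottomrule
\end{tabular}
\caption{``Polynomial'' means polynomial in the input length and $\log(1/\epsilon)$. ``Hard'' means that weak approximation is PPAD-complete and strong approximation is PPAD-hard.}
\label{tab:results}
\end{table}

\begin{remark}
The algorithms for two and three voters call the polynomial-time algorithms for nonexpansive maps that appeared in preprints in late 2026~\cite{FK,CD,OAI}. Proposition~\ref{prop:nonexp} states what we use. The algorithm for three candidates and the hardness results do not depend on it.
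\end{remark}

\paragraph{Technical overview}
Under (EP), a voter whose delegate gives nothing to a bundle may divide it freely, so the best response is set-valued. We show how to make these free choices in advance. What remains is a Lipschitz function. With three voters, its fixed-point equations become an $\ell_\infty$-contraction after taking logarithms.

With two voters, we take as unknowns the total supports that the bundles receive from their delegates. The ballot of one voter then behaves like a flow between the two partitions of the candidates. Correcting the imbalance of this flow is an $\ell_1$-nonexpansive map. With three candidates, each voter has at most one delegate who matters, and each cycle can be resolved separately.

For hardness, we show that networks of gates $z=1/(1+qst)$, with inputs $s,t$ and a constant $q$, are PPAD-hard. We then build such gates from delegations. With few voters, the product $st$ arises when the support of one candidate passes along a chain of four voters. Under (EP-TI) and (WCC), a default vote can replace the first voter of the chain. This is why their threshold is lower by one.

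\paragraph{Paper structure}
Sections~\ref{sec:model} and~\ref{sec:notions} define the problem. Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:hard} the hardness results.

\section{Formal Model}\label{sec:model}

We use the model of~\cite{KKST}. There is a set $V$ of $n$ voters and a set $C$ of $m$ candidates. Each voter partitions $C$ into \emph{bundles}, of which she is the \emph{owner}. A bundle $B$ has a \emph{budget} $b_B\ge0$, and the budgets of each voter sum to $1$. An \emph{entry} is a pair $(v,c)\in V\times C$. We regard a bundle of $v$ both as a set of candidates and as the corresponding set of entries of $v$.

A bundle with at least two candidates is \emph{proper}. It has a positive budget and a \emph{delegate} $\delta(B)$ other than its owner. An entry that forms a bundle by itself is \emph{fixed}, since its value must equal the budget. We say that this support is given \emph{directly}. The feasible profiles form the polytope
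\[
K=\Big\{x\in\mathbb{R}_{\ge0}^{V\times C} : \sum_{e\in B}x_e=b_B\text{ for every bundle }B\Big\}.
\]
The \emph{parent} of an entry $e=(v,c)$ in a proper bundle $B$ is $\pi(e)=(\delta(B),c)$. Fixed entries have no parent. The \emph{support} of $B$ is $\sigma_B(x)=\sum_{e\in B}x_{\pi(e)}$, which lies in $[0,1]$ for $x\in K$.

All data are rational, and $L\ge nm$ is the length of the input. We call a function \emph{tame} if its absolute value and its Lipschitz constant are at most $2^{\poly(L)}$. Tameness is preserved by sums of polynomially many terms, by products and maxima of two terms, and by division by a tame function that is at least $2^{-\poly(L)}$. The polynomials in such bounds do not depend on the instance, so our algorithms may use them.

\section{Notions of Proportionality}\label{sec:notions}

Under (EP-TI) and (WCC), a proper bundle $B$ also has a \emph{weight} $w_B>0$ and a non-negative \emph{default} $(d_e)_{e\in B}$ with sum $b_B$. We call $1/w_B$ its \emph{threshold}. The three best-response maps of~\cite{KKST} have a common form. They leave fixed entries at their values, and for an entry $e$ of a proper bundle $B$ they set
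\begin{equation}\label{eq:f}
f(x)_e=b_B\cdot\frac{x_{\pi(e)}+\kappa_B(\sigma)\,d_e}{\sigma+\kappa_B(\sigma)\,b_B},\qquad \sigma=\sigma_B(x).
\end{equation}

\subsection*{Exact Proportionality (EP)}
Here $\kappa_B=0$. If $\sigma_B(x)=0$, then every division of $b_B$ is a best response on $B$, so $f(x)$ is a set.

\subsection*{Exact Proportionality with Thresholds, Interpolated (EP-TI)}
Here $\kappa_B(\sigma)=\max\{0,1/w_B-\sigma\}$. The default matters only when the support is below the threshold.

\subsection*{Weighted Convex Combinations (WCC)}
Here $\kappa_B(\sigma)=1/w_B$. The default always matters.

\medskip
Under (EP-TI) and (WCC), the denominator in~\eqref{eq:f} is at least $b_B/w_B$ and is non-decreasing in $\sigma$, because $b_B\le1$. For these notions we identify $f(x)$ with $\{f(x)\}$.

A \emph{solution} is a profile $x\in K$ with $x\in f(x)$. A profile $x\in K$ is an \emph{$\epsilon$-strong approximation} if it is within $\epsilon$ of a solution, and an \emph{$\epsilon$-weak approximation} if it is within $\epsilon$ of a member of $f(x)$. Distances are in the $\ell_\infty$-norm unless stated otherwise.

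\section{Structure and Computation of Solutions}\label{sec:alg}

We need two results on fixed points. A map is \emph{nonexpansive} if it is $1$-Lipschitz.

\begin{proposition}[{Fan and Kim~\cite[Theorem~1]{FK}}]\label{prop:nonexp}
Let $p\in\{1,\infty\}$, and let $G:[0,1]^k\to[0,1]^k$ be nonexpansive in the $\ell_p$-norm. Suppose that an oracle evaluates $G$ at dyadic points to any requested number of bits. For $0<\rho<1$, a dyadic point $z$ with $\|G(z)-z\|_p\le\rho$ can be found deterministically with $\poly(k,\log(1/\rho))$ oracle calls and bit operations, including all bits exchanged with the oracle.
\end{proposition}

The case $p=\infty$ is due to OpenAI~\cite{OAI}; see Fearnley~\cite{Fea} for an exposition. Chen and Daskalakis~\cite{CD} obtained the case $p=1$ concurrently, in a real-arithmetic model. By rescaling, the proposition applies to any cube.

\begin{proposition}[{Etessami and Yannakakis~\cite[Section~2]{EY}}]\label{prop:ppad}
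Suppose that each instance of length $L$ determines, in polynomial time, the inequalities of a non-empty polytope and a tame self-map $g$ of it that can be evaluated in polynomial time. Then finding a point $x$ with $\|g(x)-x\|_\infty\le\epsilon$, for $\epsilon$ given in binary, is in PPAD.
\end{proposition}

\subsection*{Removing the Free Choices of (EP)}

An entry $e'$ is a \emph{descendant} of $e$ if $\pi^j(e')=e$ for some $j\ge0$. We say that $e$ \emph{reaches} a bundle if that bundle contains a descendant of $e$. All descendants of $e$ concern the same candidate, so a bundle contains at most one of them.

\begin{lemma}\label{lem:seeds}
For every family $\calU$ of proper bundles, one can find in polynomial time a set of entries of these bundles, called \emph{seeds}, such that every bundle of $\calU$ is reached by a seed, and no seed reaches a bundle containing a different seed.
\end{lemma}

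\begin{proof}
We use induction on $|\calU|$; the empty family needs no seeds. Suppose that an entry $e$ of some $B\in\calU$ reaches no other bundle of $\calU$. Take seeds for $\calU\setminus\{B\}$, and add $e$ if none of them reaches $B$. Both conditions hold.

Otherwise, let $E$ be the set of entries of the bundles in $\calU$. Every entry of $E$ has a descendant in $E$ other than itself. Start at any $e\in E$ and repeatedly pass to such a descendant. Some entry $e'$ recurs, so $e'$ lies on a cycle of $\pi$. Since $e=\pi^j(e')$ for some $j$, the entry $e$ lies on that cycle too. Thus all entries of $E$ lie on cycles, and one is a descendant of another exactly when they share a cycle.

Choose an inclusion-minimal set of cycles that meets every bundle of $\calU$. Each chosen cycle meets a bundle of $\calU$ that no other chosen cycle meets. Take its entry in one such bundle as a seed. Again both conditions hold.
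\end{proof}

For an (EP) instance, apply Lemma~\ref{lem:seeds} to the proper bundles that are not reached by a positive fixed entry. Call the seeds and the positive fixed entries \emph{roots}, and call their descendants \emph{live}. The \emph{depth} of a live entry $e$ is the least $j$ for which $\pi^j(e)$ is a root. We record three consequences.
\begin{enumerate}
\item[(a)] Every bundle with a positive budget has a live entry. In a bundle with a seed, only the seed is live, and the parents of the other entries are not live.
\item[(b)] In a proper bundle without a seed, an entry is live exactly when its parent is. Its depth is then one more than that of its parent.
\item[(c)] Depths are at most $n-1$, since the entries on the path to the first root belong to distinct voters.
\end{enumerate}

Let $\beta$ be the smallest positive budget. Let $K'$ consist of those $x\in K$ with $x_e\ge(\beta/m)^{1+\mathrm{depth}(e)}$ for live $e$, and $x_e=0$ for all other $e$. Define $g$ on $K'$ as follows. A bundle with a seed puts its whole budget on the seed, the other proper bundles use~\eqref{eq:f}, and fixed entries keep their values. Under (EP-TI) and (WCC), simply put $K'=K$ and $g=f$.

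\begin{lemma}\label{lem:g}
Under each notion, $K'$ is non-empty, $g$ is a tame self-map of $K'$, and $g(x)\in f(x)$ for all $x\in K'$. In particular, weak approximation is in PPAD.
\end{lemma}

\begin{proof}
For (EP-TI) and (WCC), the lower bound on the denominator in~\eqref{eq:f} gives tameness. Consider (EP). The lower bounds within a bundle sum to at most $\beta$, so $K'$ is non-empty by~(a). Let $x\in K'$.

If a proper bundle $B$ has no seed, then $(\beta/m)^n\le\sigma_B(x)\le1$ by (a)--(c). Hence $g$ is tame on $B$, and $g(x)_e\ge\beta x_{\pi(e)}$ for $e\in B$. By~(b), the constraints of $K'$ are preserved. If $B$ has a seed, then by~(a) its delegate gives zero to every candidate of $B$ except possibly that of the seed. So putting the whole budget on the seed is a best response, whether or not $\sigma_B(x)=0$. It also satisfies the constraints of $K'$.

Membership in PPAD follows from Proposition~\ref{prop:ppad}.
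\end{proof}

\begin{observation}\label{obs:round}
From a rational vector within $\rho$ of a fixed point $x^*$ of $g$, one can compute in polynomial time a profile that is both an $(m+1)\rho$-strong and a $2^{\poly(L)}\rho$-weak approximation.
\end{observation}

\begin{proof}
Enforce the zeros and lower bounds of $K'$, which does not increase the distance to $x^*$. The sum of each bundle is now wrong by at most $m\rho$. Correct it by moving entries in one direction while keeping these constraints. The result lies in $K'$ and is within $(m+1)\rho$ of $x^*$. The weak guarantee follows since $g$ is tame.
\end{proof}

\subsection*{Three Candidates}

\begin{lemma}\label{lem:m3}
If $m\le3$, then under each notion a vector within $\rho$ of a fixed point of $g$ can be found in time $\poly(L,\log(1/\rho))$.
\end{lemma}

\begin{proof}
Write $K'=\prod_vK'_v$. A voter $v$ has at most one proper bundle. If she has none, her ballot is known. Otherwise draw an arc from $v$ to its delegate $u$; then $g$ gives a map $g_v:K'_u\to K'_v$. The cycles of this graph are disjoint, and we treat each separately.

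If all proper bundles on a cycle have three candidates, then their supports equal $1$ and the maps $g_v$ are affine. A fixed point on the cycle exists by Brouwer's theorem, and linear programming finds one exactly.

Otherwise some voter $v$ on the cycle has a bundle with two candidates. Then $K'_v$ is a segment or a point, parametrised by one entry $t$. Composing the maps around the cycle gives a continuous self-map $\varphi$ of an interval. We can evaluate $\varphi$ exactly in polynomial time. Indeed, once the support has been compared with the threshold, each map is linear-fractional with a common denominator and coefficients of $\poly(L)$ bits. If a ballot is stored as an integer vector with one denominator, each map therefore adds only $\poly(L)$ bits. Bisection on the sign of $\varphi(t)-t$ locates a fixed point of $\varphi$ to within $\rho'$ in $O(\log(1/\rho'))$ steps.

Every remaining ballot is obtained by at most $n$ applications of the maps $g_v$. These multiply the error by at most $2^{n\poly(L)}$, so $\rho'=2^{-\poly(L)}\rho$ suffices.
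\end{proof}

\subsection*{Three Voters under (EP)}

The change of variables in the next proof is the one behind Thompson's metric on positive vectors~\cite{Tho}.

\begin{lemma}\label{lem:n3}
If $n\le3$, then under (EP) a vector within $\rho$ of a fixed point of $g$ can be found in time $\poly(L,\log(1/\rho))$.
\end{lemma}

\begin{proof}
For each root $r$, let $x_r$ be the budget of its bundle. Below, $B$ and $H$ range over proper bundles without a seed. Their live entries have depth $1$ or $2$. Put
\[
k_B=\sum_{\substack{e\in B\\ \mathrm{depth}(e)=1}}x_{\pi(e)},\qquad
\alpha_{BH}=b_H\sum_{\substack{e\in B,\ \pi(e)\in H\\ \mathrm{depth}(e)=2}}x_{\pi^2(e)},
\]
and let $\calH=\{H:k_H>0\}$. Note that $\alpha_{BH}>0$ implies $H\in\calH$, and that $k_H\ge\beta$ for $H\in\calH$. Consider the equations
\begin{equation}\label{eq:recip}
\sigma_B=k_B+\sum_{H\in\calH}\frac{\alpha_{BH}}{\sigma_H}.
\end{equation}
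Suppose that positive numbers $\sigma_H$, $H\in\calH$, satisfy the equations indexed by $\calH$. Define the other $\sigma_B$ by~\eqref{eq:recip}; they are positive by~(a). Set the entries that are not live to zero. In order of depth, set $x_e=b_Bx_{\pi(e)}/\sigma_B$ for live $e\in B$. Then~\eqref{eq:recip} says that $\sigma_B(x)=\sigma_B$, so $x\in K$. It follows that $\sigma_B\le1$, so the lower bounds of $K'$ hold as well, and $g(x)=x$.

It remains to solve the equations on $\calH$. Let $J=\lceil\log_2(m/\beta)\rceil$, and define
\[
\Psi(s)_B=\log_2\Big(k_B+\sum_{H\in\calH}\alpha_{BH}2^{-s_H}\Big)\qquad (B\in\calH,\ s\in[-J,2J]^{\calH}).
\]
Each entry of $B$ contributes at most $2^J$ to the argument of the logarithm, so this argument lies in $[\beta,m2^J]$. Hence $\Psi$ maps the cube to itself. Moreover,
\[
\sum_{H\in\calH}\Big|\frac{\partial\Psi(s)_B}{\partial s_H}\Big|=1-k_B2^{-\Psi(s)_B}\le1-2^{-3J}.
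\]
Thus $\Psi$ is an $\ell_\infty$-contraction, and its fixed point $s^*$ satisfies $\|s-s^*\|_\infty\le2^{3J}\|\Psi(s)-s\|_\infty$ for every $s$ in the cube. The map $\Psi$ can be evaluated to any number of bits in polynomial time, so Proposition~\ref{prop:nonexp} approximates $s^*$. Finally, with $\sigma_H=2^{s_H}$, the formulas above give $x$ as a tame function of $s$.
\end{proof}

\subsection*{Two Voters under (EP-TI) and (WCC)}

We reduce this case to a monotone system of balance equations on a bipartite graph. Similar systems occur in matching markets~\cite{GKW}. The link between monotonicity, conservation of mass and $\ell_1$-nonexpansiveness goes back to Crandall and Tartar~\cite{CT}.

\begin{lemma}\label{lem:n2}
Let $n=2$. In time $\poly(L,\log(1/\epsilon))$ one can find an $\epsilon$-weak approximation under (EP-TI), and a vector within $\epsilon$ of a solution under (WCC).
\end{lemma}

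\begin{proof}
Call the voters $v$ and $u$, their ballots $x$ and $y$, and their families of proper bundles $\calS$ and $\calT$. Write $x(B)=\sum_{c\in B}x_c$, and likewise for $y$. Let $W$ be the maximum of $1$ and all weights, and let $U=3mW$. Our unknown is a vector $z\in[0,U]^{\calS\cup\calT}$ of guesses for the supports.

\smallskip\noindent\emph{Ballots from guesses.}
Let $\xi=0$ under (WCC). Under (EP-TI), let $\xi\in(0,1]$ be a small number chosen later. Put
\[
p_B=\frac{b_B}{z_B+\kappa_B(z_B)b_B+|B|\xi}\le W.
\]
For $c\in S\in\calS$, let $P_c=p_S$ and $A_c=p_S\,(\kappa_S(z_S)d_{v,c}+\xi)$. If $(v,c)$ is fixed, let $P_c=0$ and let $A_c$ be its value. Define $P'_c$ and $A'_c$ in the same way for $u$. These four quantities are non-negative and non-increasing in $z$, and $A_c,A'_c\le1$. We would like to have
\begin{equation}\label{eq:pair}
x_c=A_c+P_cy_c,\qquad y_c=A'_c+P'_cx_c.
\end{equation}
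With $N_c=A_c+P_cA'_c$, we therefore define
\[
x_c(z)=\frac{N_c}{\max\{1-P_cP'_c,\;N_c/2\}},\qquad y_c(z)=A'_c+P'_cx_c(z),
\]
where $x_c(z)=0$ if $N_c=0$. For $N_c>0$, this is $\min\{2,N_c/(1-P_cP'_c)\}$ if $P_cP'_c<1$, and it is $2$ otherwise. So $x_c$ is non-increasing in $z$, and it depends only on the bundles that contain $c$. Also $A_c\le x_c\le2$ and $0\le y_c\le3W$. Since $A_c+P_cy_c=N_c+P_cP'_cx_c$, we have
\begin{equation}\label{eq:ineq}
x_c\le A_c+P_cy_c,\quad\text{with equality if }x_c<2.
\end{equation}
For $S\in\calS$, the definitions give
\begin{equation}\label{eq:sum}
\sum_{c\in S}A_c=b_S-p_Sz_S,\qquad \sum_{c\in S}(A_c+P_cy_c)=b_S+p_S\,(y(S)-z_S).
\end{equation}

Let $L'=L$ under (WCC), and let $L'$ be $L$ plus the length of $\xi$ under (EP-TI). Each $N_c$ is either identically zero or at least $2^{-\poly(L')}$ throughout the cube. This holds because $\kappa_B$ is constant under (WCC), and $\xi>0$ under (EP-TI). Hence $z\mapsto x(z)$ is $\Lambda$-Lipschitz in the $\ell_1$-norm, for some $\Lambda=2^{\poly(L')}$.

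\smallskip\noindent\emph{A nonexpansive map.}
Let $h=1/(1+\Lambda)$ and $G(z)=z+hE(z)$, where
\[
E_S(z)=x(S)-b_S\quad(S\in\calS),\qquad E_T(z)=x(T)-z_T\quad(T\in\calT).
\]
Both kinds of imbalance are measured with the same ballot $x=x(z)$.

Increase one coordinate $z_B$ by $\Delta$. Only the $x_c$ with $c\in B$ change, and they decrease by a total of $D\le\Lambda\Delta$. Coordinate $B$ of $G$ increases by $\Delta-hD\ge0$ if $B\in\calS$, and by $(1-h)\Delta-hD\ge0$ if $B\in\calT$. Each $c\in B$ lies in at most one other proper bundle, so the other coordinates of $G$ change by at most $hD$ in total. Changing one coordinate at a time, we obtain
\begin{equation}\label{eq:l1}
\|G(z)-G(z')\|_1\le\|z-z'\|_1-h\|z_{\calT}-z'_{\calT}\|_1.
\end{equation}

Next we check that $G$ maps the cube to itself. As $G(z)_B$ is non-decreasing in $z_B$, it suffices to show that $E_B\ge0$ when $z_B=0$ and $E_B\le0$ when $z_B=U$. For $B\in\calT$, this follows from $0\le x_c\le2$. For $B\in\calS$, the first inequality follows from $x_c\ge A_c$ and~\eqref{eq:sum}. The second follows from \eqref{eq:ineq}, \eqref{eq:sum} and $y(B)\le U$.

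Thus, for any $\rho\in(0,1)$, Proposition~\ref{prop:nonexp} finds $z$ with $\|E(z)\|_1\le\rho$ in time $\poly(L',\log(1/\rho))$.

\smallskip\noindent\emph{Weak approximation.}
At this point $z$ we have $x_c\le1+\rho<2$ for every $c$, so~\eqref{eq:pair} holds exactly. We have $|x(T)-z_T|\le\rho$ for $T\in\calT$, and~\eqref{eq:sum} gives $|y(S)-z_S|\le\rho/p_S$ for $S\in\calS$. So each guess is within $2^{\poly(L)}\rho$ of the true support.

Extend $f$ by~\eqref{eq:f} to all vectors with entries in $[0,3W]$. The extension is tame and takes values in $K$. The right-hand sides of~\eqref{eq:pair} are tame functions of the guess, the parent entry and $\xi$, with constants that depend only on $L$. They become $f(x,y)$ when the guesses are replaced by the true supports and $\xi$ by $0$. Hence $(x,y)$ is within $2^{\poly(L)}(\rho+\xi)$ of $f(x,y)$. Applying $f$ to both points shows that $f(x,y)$ is a $2^{\poly(L)}(\rho+\xi)$-weak approximation. Under (EP-TI), take $\rho=\xi$ to be a power of two of order $2^{-\poly(L)}\epsilon$.

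\smallskip\noindent\emph{Strong approximation under (WCC).}
By Brouwer's theorem, $G$ has a fixed point $z^*$. The preceding step with $\rho=\xi=0$ shows that $(x(z^*),y(z^*))$ is a solution. From $\|z-z^*\|_1\le h\rho+\|G(z)-G(z^*)\|_1$ and~\eqref{eq:l1}, we get $\|z_{\calT}-z^*_{\calT}\|_1\le\rho$.

Let $z'=(z_{\calS},z^*_{\calT})$, so that $\|x(z)-x(z')\|_1\le\Lambda\rho$. Within one bundle $S\in\calS$, the differences $x_c(z')-x_c(z^*)$ arise from changing the single coordinate $S$, so they have a common sign. Their sum is $E_S(z')$. Outside these bundles, $x_c$ is constant. Therefore
\[
\|x(z')-x(z^*)\|_1=\sum_{S\in\calS}|E_S(z')|\le(1+\Lambda)\rho,
\]
and $\|x(z)-x(z^*)\|_1\le(1+2\Lambda)\rho$. Finally, $y$ is a tame function of $x$ and $z_{\calT}$. So $\rho=2^{-\poly(L)}\epsilon$ suffices.
\end{proof}

We can now state the algorithmic half of our result.

\begin{theorem}\label{thm:alg}
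An $\epsilon$-weak approximation can be found deterministically in time $\poly(L,\log(1/\epsilon))$ in each of the following cases:
\begin{enumerate}
\item $m\le3$ and $n$ is arbitrary, under (EP), (EP-TI) or (WCC);
\item $n\le3$ and $m$ is arbitrary, under (EP);
\item $n\le2$ and $m$ is arbitrary, under (WCC);
\item $n\le2$ and $m$ is arbitrary, under (EP-TI).
\end{enumerate}
In cases 1--3, the output is also an $\epsilon$-strong approximation.
\end{theorem}

\begin{proof}
If $n=1$, all entries are fixed. Otherwise combine Lemmata~\ref{lem:m3}, \ref{lem:n3} and~\ref{lem:n2} with Observation~\ref{obs:round}.
\end{proof}

\section{Hardness of Computing Solutions}\label{sec:hard}

We now show that none of the bounds on $n$ and $m$ in Theorem~\ref{thm:alg} can be raised, unless all of PPAD is solvable in polynomial time. As in the hardness proof for Nash equilibria~\cite{DGP}, we simulate a cyclic circuit by gadgets.

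An instance of \textsc{Pure-Circuit} is a set of nodes, each of which is the output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}
\item NOT: if the input is $a\in\{0,1\}$, then the output is $1-a$.
\item AND: if both inputs are $1$, then the output is $1$; if some input is $0$, then the output is $0$.
\item PURIFY: at least one of the two outputs is in $\{0,1\}$; if the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}

\begin{proposition}[Deligkas et al.~\cite{DFHM,DFHM2}]\label{prop:pure}
\textsc{Pure-Circuit} is PPAD-complete, even if each node is an input of at most three gates.
\end{proposition}

\subsection*{Product Networks}

Write $I_\lambda(t)=1/(1+\lambda t)$. A \emph{product network} has variables $z_1,\dots,z_N\in[0,1]$. Each variable $z_i$ has two inputs $z_j,z_k$, possibly equal, and a coefficient $q_i\in\{10^4,10^6,10^8\}$. An assignment has \emph{error} at most $\eta$ if $|z_i-I_{q_i}(z_jz_k)|\le\eta$ for all $i$. From now on, let $\theta=10^{-4}$ and $\eta=\theta/2$.

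\begin{lemma}\label{lem:network}
Finding an assignment with error at most $\eta$ is PPAD-hard, even if each variable is used as an input $O(1)$ times.
\end{lemma}

\begin{proof}
Read values at most $\theta$ as $0$, values at least $1/3$ as $1$, and other values as $\bot$. Let $[\lambda;s,t]$ denote a new variable with inputs $s,t$ and coefficient $1/\lambda$. It is at least $1/2-\eta\ge1/3$ if $st\le\lambda$, and at most $\lambda/P+\eta$ if $st\ge P>0$.

Let $\mathrm{Neg}(s)=[100\theta^2;s,s]$. It reads as $1$ if $s\le10\theta$. It reads as $0$ if $s\ge1/3$, since $900\theta^2+\eta\le\theta$. This implements NOT.

For AND, use $\mathrm{Neg}([\theta;s,t])$. The inner variable is at least $1/3$ if an input reads as $0$. It is at most $9\theta+\eta\le10\theta$ if both inputs read as $1$.

For PURIFY, use $\mathrm{Neg}([\theta^2;s,s])$ and $\mathrm{Neg}([\theta;s,s])$. The first reads as $0$ if $s\le\theta$, and as $1$ if $s\ge\sqrt\theta$. The second reads as $0$ if $s\le\sqrt\theta$, and as $1$ if $s\ge1/3$. Now apply Proposition~\ref{prop:pure}.
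\end{proof}

Our reductions will produce assignments with error at most $\eta/2$. Changing each variable by at most $10^{-13}$ then keeps the error at most $\eta$. This slack will cover strong approximations.

Two inversions copy a value approximately, up to scale. Let $M=10^{14}$ and
\[
\psi(t)=M\cdot I_{M^2}(I_M(t))=\frac{M(1+Mt)}{1+Mt+M^2}=t+\frac{M-t-Mt^2}{1+Mt+M^2}.
\]
For $t\in[0,1]$ we have $\psi(t)\in[0,1]$ and $|\psi(t)-t|\le1/M$. Since $I_{q_i}$ is $10^8$-Lipschitz on $[0,\infty)$, every $t\ge0$ satisfies
\begin{equation}\label{eq:close}
|t-z_jz_k|\le3/M\quad\Longrightarrow\quad|I_{q_i}(t)-I_{q_i}(z_jz_k)|\le\eta/4.
\end{equation}

\subsection*{Four Candidates}

\begin{lemma}\label{lem:m4}
There are constants $\epsilon,w>0$ such that, under each notion, finding an $\epsilon$-weak or an $\epsilon$-strong approximation is PPAD-hard for $m=4$. This holds even if every proper bundle has two candidates, weight $w$, and an evenly split default.
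\end{lemma}

\begin{proof}
Let $C=\{1,2,3,4\}$. A \emph{register of type $(a,b)$} is a voter who delegates $\{a,b\}$, with budget $1$, to an auxiliary voter of her own, called her \emph{mixer}. The \emph{value} of the register is her support for $a$. All supports not mentioned are fixed at zero. We use two kinds of mixers, and first describe their effect when all proportions are exact.
\begin{itemize}
\item \emph{Inversion.} Take a register of type $(a,b)$ with value $t$, and a candidate $c\notin\{a,b\}$. The mixer delegates $\{a,b\}$ to this register with budget $\lambda/(1+\lambda)$, and gives $1/(1+\lambda)$ directly to $c$. A register of type $(c,a)$ with this mixer has value $I_\lambda(t)$.
\item \emph{Ratio.} Take registers of types $(1,3)$ and $(2,4)$, with values $s>0$ and $t$. The mixer delegates $\{1,3\}$ to the first with budget $1/(1+\lambda)$, and $\{2,4\}$ to the second with budget $\lambda/(1+\lambda)$. A register of type $(1,2)$ with this mixer has value $s/(s+\lambda t)$.
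\end{itemize}
Represent each variable of a product network by a register of type $(1,2)$. For a variable $z_i$ with inputs $z_j,z_k$, add five registers by inversion:
\[
\begin{array}{c|ccccc}
\text{register}&r_1&r_2&r_3&r_4&r_5\\\hline
\text{value}&I_M(z_j)&I_{M^2}(r_1)&I_M(z_k)&I_{M^2}(r_3)&I_{M^2}(r_4)\\
\text{type}&(4,1)&(2,4)&(4,1)&(3,4)&(1,3)
\end{array}
\]
The mixer of $z_i$ takes the ratio of $r_5$ and $r_2$ with $\lambda=q_i$. Since $r_2=\psi(z_j)/M$ and $1/r_5=1+M\psi(z_k)$, the exact output is
\[
I_{q_i}\big(\psi(z_j)\psi(z_k)+\psi(z_j)/M\big).
\]
By~\eqref{eq:close}, this is within $\eta/4$ of $I_{q_i}(z_jz_k)$.

Now take an $\epsilon$-weak approximation under any notion. The values $z_j,z_k$ determine the ballots of the two input registers. From these, the gadget produces $z_i$ by a fixed finite sequence of steps of the form
\[
y\mapsto b\,\frac{y+a}{\|y+a\|_1}+e,\qquad \|a\|_1\le1/w,\quad\|e\|_\infty\le\epsilon.
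\]
When all perturbations $a$ and $e$ vanish, every denominator is positive for every $(z_j,z_k)\in[0,1]^2$. By compactness and continuity, if $1/w$ and $\epsilon$ are small enough, then all denominators stay positive and the output moves by at most $\eta/4$, uniformly on this square. As $q_i$ takes only three values, $w$ and $\epsilon$ can be absolute constants.

The registers thus give an assignment with error at most $\eta/2$. This applies in particular to exact solutions. So if $\epsilon\le10^{-13}$, then an $\epsilon$-strong approximation gives an assignment with error at most $\eta$.
\end{proof}

\subsection*{Three or Four Voters}

\begin{lemma}\label{lem:n34}
There is a constant $\epsilon_0>0$ such that finding an $(\epsilon_0/m)$-weak or an $(\epsilon_0/m)$-strong approximation is PPAD-hard for $n=3$ under (EP-TI) and (WCC), and for $n=4$ under (EP).
\end{lemma}

\begin{proof}
Let $V=\{1,\dots,n\}$, and take a network with $N$ variables from Lemma~\ref{lem:network}. Let $R$ be a large integer constant, chosen at the end. In estimates involving $R$, the $O(\cdot)$ notation hides absolute constants, including $M$, that do not depend on $R$ or $N$. We measure budgets, defaults and entries in units of a small number $\nu$.

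\smallskip\noindent\emph{Construction.}
For each variable $z_i$ with inputs $z_j,z_k$, create seven proper bundles:
\[
\begin{array}{c|cccccc}
\text{bundle }B&\text{owner}&\text{delegate}&a_B&b_B&\text{input}&\lambda_B\\\hline
B_i^0&3&2&1&R&\text{none}&\\
B_i^1&1&3&1&R&B_j^0&M\\
B_i^2&2&1&1&R&B_i^1&M^2\\
B_i^3&1&3&1&R&B_k^0&M\\
B_i^4&2&1&1&R&B_i^3&M^2\\
B_i^5&n&2&1&R^7&B_i^4&M^2\\
B_i^6&1&n&R^6&R^3&B_i^5&M^2
\end{array}
\]
Put $Q_i=q_iM^2$. The bundles consist of three kinds of candidates.
\begin{itemize}
\item Each bundle $B$ contains its own \emph{anchor}, to which its delegate gives $a_B$ directly.
\item If $B$ has input $A$, then a new candidate, called a \emph{wire}, belongs to both $A$ and $B$. The delegate of $A$ gives it $\lambda_B/R$ directly. In each row of the table, the delegate of $B$ is the owner of $A$. Moreover, the delegate of $A$, the owner of $A$ and the owner of $B$ are distinct, so these instructions do not conflict.
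\item A \emph{product candidate} $c_i$ belongs to $B_i^6$, $B_i^2$ and $B_i^0$, whose owners are $1$, $2$ and $3$. If $n=4$, then voter $4$ gives it $Q_iR^2$ directly.
\end{itemize}
If $n=3$, then $B_i^6$ has weight $R/Q_i$ and its whole default is on $c_i$. Every other proper bundle has weight $R^8$ and its whole default is on its anchor.

Let $1/\nu$ be $R^2$ times the sum of all budgets and direct supports listed above. Each voter gives the rest of her coin to one extra candidate, and all remaining entries are fixed at zero. In the original scale, every proper bundle then has support at most $R^{-2}$. Note also that every bundle has $O(1)$ candidates.

\smallskip\noindent\emph{Analysis.}
Take a $\nu R^{-2}$-weak approximation. Let $D_B\ge a_B$ be the denominator in~\eqref{eq:f}, in our units, and put $z_B=a_B/D_B\in(0,1]$. Then every $e\in B$ satisfies
\begin{equation}\label{eq:entry}
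x_e=\frac{b_B}{a_B}\,z_B\,(x_{\pi(e)}+\kappa_Bd_e)+O(R^{-2}),
\end{equation}
where $\kappa_B$ is evaluated at the support in the original scale.

Consider a wire from $A$ to $B$. The table gives $b_A/a_A=Ra_B$. By~\eqref{eq:entry}, the delegate of $B$ gives this wire $\lambda_Ba_Bz_A+O(R^{-2})$.

Next consider $c_i$, and let $s_i=x_{n,c_i}+\kappa_{B_i^6}R^3$. If $n=4$, then $s_i=Q_iR^2$. If $n=3$, then $x_{3,c_i}$ is at most the budget $R$ of $B_i^0$, and $\kappa_{B_i^6}=Q_i/R+O(R^{-2})$. In both cases $s_i=Q_iR^2+O(R)$. Two applications of~\eqref{eq:entry} give
\[
x_{1,c_i}=\frac{Q_i}{R}\,z_{B_i^6}+O(R^{-2}),\qquad x_{2,c_i}=Q_i\,z_{B_i^2}z_{B_i^6}+O(1/R).
\]

We now list all contributions to $1/z_B=D_B/a_B$.
\begin{itemize}
\item The anchor contributes $1$.
\item The wire from the input $A$, if there is one, contributes $\lambda_Bz_A+O(R^{-2})$.
\item The wires leaving $B$ contribute $O(1/R)$.
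\item For $B_i^6$, the product candidate and the default together contribute $s_i/R^6=O(R^{-4})$. For every other bundle, the default contributes at most $1/R$.
\item The product candidate contributes $x_{1,c_i}=O(1/R)$ for $B_i^2$, and $x_{2,c_i}$ for $B_i^0$.
\end{itemize}
Taking reciprocals of numbers that are at least $1$ does not increase their distance. Hence $z_B=I_{\lambda_B}(z_A)+O(1/R)$ whenever $B$ has input $A$, and $z_{B_i^0}=I_{Q_i}(z_{B_i^2}z_{B_i^6})+O(1/R)$. Set $z_i=z_{B_i^0}$. Following the table, we obtain
\[
z_{B_i^2}=\psi(z_j)/M+O(1/R),\qquad z_{B_i^6}=\psi(\psi(z_k))/M+O(1/R),
\]
and therefore
\[
z_i=I_{q_i}\big(\psi(z_j)\,\psi(\psi(z_k))\big)+O(1/R).
\]
By~\eqref{eq:close}, this assignment has error at most $\eta/2$ if $R$ is large enough.

Moving a profile by $\nu R^{-2}$ within $K$ changes each $z_i$ by $O(R^{-2})$. So for large $R$, a $\nu R^{-2}$-strong approximation gives error at most $\eta$. Fix such an $R$. Then $1/\nu$ is at most a constant times $N$, and $N\le m$, which proves the lemma.
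\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\epsilon_0>0$ such that $\epsilon$-weak approximation is PPAD-complete, and $\epsilon$-strong approximation is PPAD-hard, in each of the following cases:
\begin{enumerate}
\item $m\ge4$ is fixed, $n$ is arbitrary and $\epsilon=\epsilon_0$, under (EP), (EP-TI) or (WCC);
\item $n\ge4$ is fixed, $m$ is arbitrary and $\epsilon=\epsilon_0/m$, under (EP);
\item $n\ge3$ is fixed, $m$ is arbitrary and $\epsilon=\epsilon_0/m$, under (EP-TI) or (WCC).
\end{enumerate}
\end{theorem}

\begin{proof}
Membership is given by Lemma~\ref{lem:g}, and hardness by Lemmata~\ref{lem:m4} and~\ref{lem:n34}. For larger $m$, add candidates that receive no support. For larger $n$, add voters who vote directly.
\end{proof}

\subsection*{Strong Approximation for Two Voters under (EP-TI)}

It remains to explain the exception in Theorem~\ref{thm:alg}. The \emph{sum-of-square-roots problem} asks whether $\sum_{i=1}^k\sqrt{a_i}\le r$, for positive integers $a_1,\dots,a_k,r$ given in binary. No polynomial-time algorithm for it is known. Its use as a barrier to strong approximation follows Etessami and Yannakakis~\cite{EY}.

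\begin{proposition}\label{prop:sqrt}
The sum-of-square-roots problem reduces in polynomial time to finding a $(1/10)$-strong approximation under (EP-TI) with two voters.
\end{proposition}

\begin{proof}
Square roots of distinct square-free integers are linearly independent over $\mathbb{Q}$. So $\sum_i\sqrt{a_i}=r$ is possible only if every $a_i$ is a square, and that case is easy. Assume that equality fails, and put
\[
\gamma=\frac1{4(r+\sum_ia_i)},\qquad b=\frac12-\gamma r\ge\frac14,\qquad b_i=\frac{a_i\gamma}{1-\gamma+a_i\gamma}\in[\gamma,a_i\gamma].
\]
The voters $v$ and $u$ delegate the following bundles to each other:
\[
\begin{array}{c|cccc}
\text{owner}&\text{bundle}&\text{budget}&\text{default}&\text{threshold}\\\hline
v&S=\{c,c',e_1,\dots,e_k\}&1&\text{all on }c&1/2\\
u&T=\{c,c'\}&b&\text{all on }c'&2b\\
u&T_i=\{e_i,e'_i\}&b_i&(\gamma,\ b_i-\gamma)&2(1-\gamma)
\end{array}
\]
Voter $u$ gives the rest of her coin to an extra candidate, and $v$ gives zero outside $S$.

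Take a solution, with ballots $x$ for $v$ and $y$ for $u$. Let $\sigma=y(S)$ and $p=1/\max\{\sigma,1/2\}\le2$, and write $y_i=y_{e_i}$. The support of $T_i$ is $x_{e_i}=py_i\le1$, which is below its threshold. With $\kappa=2(1-\gamma)-py_i$, equation~\eqref{eq:f} reads $y_i(py_i+\kappa b_i)=b_i(py_i+\kappa\gamma)$. Rearranging and dividing by $b_i(1-\gamma)$ gives
\[
\frac{p\,y_i^2}{a_i\gamma}+(2-p)\,y_i=2\gamma.
\]
Since $a_i\ge1$, this implies $y_i\le\gamma\sqrt{a_i}$, with equality if $p=2$. As $\sigma=b+\sum_iy_i$, we get
\[
\sigma-\tfrac12\le\gamma\Big(\sum_i\sqrt{a_i}-r\Big),\quad\text{with equality if }\sigma\le\tfrac12.
\]

If $\sum_i\sqrt{a_i}<r$, then $\sigma<1/2$, so $\kappa_S>0$ and $(x_c,x_{c'})=2(y_c+\kappa_S,y_{c'})$. The support of $T$ is above its threshold. Thus $y_{c'}=y_{c'}\,b/(b+\kappa_S)$, which forces $y_{c'}=0$ and $y_c=b\ge1/4$.

If $\sum_i\sqrt{a_i}>r$, then $\sigma>1/2$, so $p<2$ and $(x_c,x_{c'})=p(y_c,y_{c'})$. The support of $T$ is below its threshold, so $\kappa_T>0$. Thus $y_c=y_c\,p/(p+\kappa_T)$, which forces $y_c=0$.

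Knowing $y_c$ to within $1/10$ distinguishes the two cases.
\end{proof}

\section{Outlook}

We have found, for each of the three notions, the largest number of voters and the largest number of candidates for which weak approximation is tractable when the other number is unbounded, assuming that PPAD is intractable. Under (EP) and (WCC), the same thresholds hold for strong approximation.

Several questions remain. We do not know the exact complexity of strong approximation in the hard cases, or for two voters under (EP-TI). In the hard cases, the natural candidate is the approximation version of the class FIXP~\cite{EY}. Our reductions also use very large weights and a very small constant $\epsilon_0$. It would be useful to know for which moderate weights and accuracies (WCC) is tractable with no bound on $n$ or $m$.

\begin{thebibliography}{99}\small

\bibitem{BZ} C.~Blum and C.~I. Zuber. Liquid democracy: Potentials, problems, and perspectives. \emph{Journal of Political Philosophy}, 24(2):162--182, 2016.

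\bibitem{BT} M.~Brill and N.~Talmon. Pairwise liquid democracy. In \emph{Proceedings of IJCAI}, 2018.

\bibitem{CD} F.~Chen and C.~Daskalakis. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

\bibitem{CT} M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the AMS}, 78(3):385--390, 1980.

\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1):195--259, 2009.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. \emph{Journal of the ACM}, 71(5), 2024. arXiv:2209.15149.

\bibitem{DFHM2} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Tight inapproximability for graphical games. In \emph{Proceedings of AAAI}, 2023. arXiv:2209.15151, Section~2.2.

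\bibitem{EY} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6):2531--2597, 2010.

\bibitem{FK} C.~Fan and J.~Kim. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066, 2026.

\bibitem{Fea} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{GKW} A.~Galichon, S.~D. Kominers, and S.~Weber. The nonlinear Bernstein--Schr\"odinger equation in economics. arXiv:1508.05114, 2015.

\bibitem{JST} P.~Jain, K.~Sornat, and N.~Talmon. Preserving consistency for liquid knapsack voting. In \emph{Proceedings of AAMAS}, 2021.

\bibitem{KKST} M.~K\"oppe, M.~Kouteck\'y, K.~Sornat, and N.~Talmon. Fine-grained liquid democracy for cumulative ballots. arXiv:2208.14441, 2022.

\bibitem{KKST24} M.~K\"oppe, M.~Kouteck\'y, K.~Sornat, and N.~Talmon. Fine-grained liquid democracy for cumulative ballots. In \emph{Proceedings of AAMAS}, 2024.

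\bibitem{OAI} OpenAI. Strongly polynomial linear programming. Preprint, November 2026.

\bibitem{Ren} J.~Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM Journal on Computing}, 21(6):1008--1025, 1992.

\bibitem{Tho} A.~C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proceedings of the AMS}, 14(3):438--443, 1963.

\bibitem{TCE} G.~Tyrovolas, A.~Constantinescu, and E.~Elkind. Unravelling expressive delegations: Complexity and normative analysis. In \emph{Proceedings of AAAI}, 2024.

\end{thebibliography}

\end{document}
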